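\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\def\EE{\mathsf{E}}
\def\PP{\mathsf{P}}
\def\MM{\mathsf{M}}
\def\QQ{\mathsf{Q}}
\def\X{\mathbf{X}}
\def\A{\mathbf{A}}
\def\Y{\mathbf{Y}}

\begin{document}

\title{Independent mixtures of deterministic stationary strategies in Markov decision processes with a cemetery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract.}
An independent mixture is a random deterministic stationary strategy in which every state draws its action once, independently of the other states, and keeps it forever. We prove a version of Kuhn's theorem for such strategies: in a discounted or absorbing Markov decision process with countably many states and a Borel action space, every occupation measure is generated by an independent mixture. This follows from a theorem for arbitrary Borel models with a cemetery. On any countable set of states, the randomization of a stationary strategy can be replaced by independent once-only draws without increasing the occupation measure, and without changing it if it is minimal. One consequence is a converse to Kalikow's formula for random walks in random environment with finite expected lifetime. Another concerns Borel problems with nonnegative costs and $J$ constraints: if some optimal strategy has a finite value and a finite occupation measure, then a deterministic stationary strategy with at most $J$ independent once-only draws is optimal. Finally, every stopping distribution of a countable Markov chain is the hitting distribution of a set of independently placed traps.

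\bigskip
\par\noindent\textbf{Keywords.} Markov decision process, Occupation measure, Mixture, Kuhn's theorem, Random environment, Skorokhod embedding

\bigskip
\par\noindent\textbf{AMS subject classification:} Primary 90C40; Secondary 60K37, 60G40

\section{Introduction}\label{s1}

The convex analytic approach replaces a Markov decision process (MDP) by its set of occupation measures; see \cite{Altman,Borkar,Piunovskiy}. After an optimal measure has been found, one has to turn it back into a strategy. There are two standard ways of doing so. A randomized stationary strategy decides locally, but it makes a new draw at every visit to a state. A mixture of deterministic stationary strategies makes one draw only, but that draw coordinates the actions at all states.

The second way has been studied extensively. Feinberg and Rothblum \cite{FR} split a randomized stationary strategy at a single state, and gave conditions for splitting it on the whole state space. Piunovskiy and Zhang \cite{PZ} considered Borel models with a cemetery, where some occupation measures may be infinite. They showed that the extreme finite occupation measures come from deterministic stationary strategies. For semicontinuous models in which an infinite occupation measure has some infinite cost, they solved the problem with $J$ constraints by a mixture of $J+1$ such strategies. Dufour and Prieto-Rumeau \cite{DP2,DP3} studied finite mixtures and related classes of strategies in absorbing models with measurable state spaces. None of these results makes the actions at different states independent.

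In this paper we ask whether the coordination is needed at all. Suppose every state draws an action once, independently of the others, and never changes it. We call the result an independent mixture. It is local, like a randomized stationary strategy, and each of its realizations is deterministic and stationary. Which occupation measures can be obtained in this way?

If no state can be visited twice, the answer is Kuhn's construction \cite{Kuhn}: perform the draws of the randomized strategy in advance. It is classical that this fails when a decision can come up twice \cite{Isbell}. In an MDP, an action that leads back to the current state would be repeated too often. Splitting one state after another does not help, because the weights at the second state depend on the outcome at the first. Mixtures form a convex set and product measures do not, so the question is not one of linear programming. Indeed, a two-state model with rational data can require irrational probabilities (Example \ref{ex1}).

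We obtain three results.

\begin{itemize}
\item In any Borel model, the randomization of a stationary strategy on a countable set of states can be replaced by independent once-only draws so that the occupation measure does not increase (Theorem \ref{t1}). Hence, in a countable model that is discounted or absorbing, independent mixtures generate \emph{all} occupation measures. In a finite model with no absorption assumption, the finite occupation measures that they generate are exactly the minimal ones (Corollary \ref{c1}).
\item Suppose a Borel problem with nonnegative costs and $J$ constraints has an optimal strategy with a finite value and a finite occupation measure. Then it is solved by a deterministic stationary strategy whose actions at no more than $J$ states are drawn independently at the start (Theorem \ref{t2}). This assumption holds in the setting of \cite[Theorem 2]{PZ}.
\item For stopping problems, no integrability is needed. Every stopping distribution of a countable Markov chain is obtained by placing traps independently and stopping at the first one, and there is a least choice of trap probabilities. A version holds for transient Borel chains (Theorem \ref{t3}).
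\end{itemize}

Several ideas come from elsewhere. An independent mixture is a random walk in an independent random environment. Kalikow \cite{Kalikow} observed that the averaged Green function of such a walk is the Green function of an auxiliary Markov chain. In MDP language, that chain is the stationary strategy induced by the occupation measure. We invert Kalikow's map by a fixed point argument (see Corollary \ref{c2}). That $J$ constraints call for at most $J$ randomizations is a familiar principle \cite{Ross,FS}. The first part of the proof of Theorem \ref{t2} follows this line, with a perturbation like those in \cite{PZ,DP2}; our contribution there is the passage to independent once-only draws. Stopping distributions were characterized by Rost \cite{Rost}, and Fitzsimmons \cite{Fitz} realized them by hitting a random member of a nested family of sets. The monotonicity used for Theorem \ref{t3} resembles the substitutes property in demand inversion \cite{BGH}. We have not found independent representations of the present kind in the literature.

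Section \ref{s2} describes the model, and Section \ref{s3} contains preliminary facts. The main theorem is in Section \ref{s4}. Section \ref{s5} treats constrained problems and stopping, and Section \ref{s6} concludes. The lemmas and theorems are proved in the appendix.

\section{Description of the model}\label{s2}

The model consists of the following objects.
\begin{itemize}
\item A nonempty Borel state space $\X$, with an additional absorbing point $\Delta$, the cemetery.
\item A nonempty Borel action space $\A$.
\item A substochastic kernel $p(dy|x,a)$ on $\X$ given $\X\times\A$. The missing mass $p(\Delta|x,a):=1-p(\X|x,a)$ goes to the cemetery.
\item An initial distribution $\eta$ on $\X$.
\item Measurable costs $r_0,\dots,r_J:\X\times\A\to[0,\infty]$. Nothing is paid at $\Delta$.
\end{itemize}
No continuity or compactness is assumed.

A strategy $\pi$ selects $A_{n+1}$ by a stochastic kernel given $(X_0,A_1,\dots,X_n)$. It determines the law $\PP^\pi$ of the process, with expectation $\EE^\pi$. A stationary strategy is a stochastic kernel $\sigma(da|x)$ used at every step. It is deterministic if $\sigma(\cdot|x)=\delta_{\varphi(x)}$ for a measurable map $\varphi$.

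\begin{definition}[Occupation measure]
The occupation measure of $\pi$ is
$$\MM^\pi(\Gamma):=\sum_{n=0}^\infty\PP^\pi\big((X_n,A_{n+1})\in\Gamma\big),\qquad\Gamma\in{\cal B}(\X\times\A).$$
The terminal law of $\pi$ is $p(\Delta|x,a)\MM^\pi(dx\times da)$, the distribution of the last state-action pair before the cemetery. The model is absorbing if all occupation measures are finite.
\end{definition}

Discounted models are absorbing models with $p(\X|x,a)\equiv\beta<1$. Put $R_j(\nu):=\int r_j\,d\nu$. For given real numbers $d_1,\dots,d_J$, the constrained problem is
\begin{equation}\label{e1}
\mbox{minimize } R_0(\MM^\pi)\quad\mbox{subject to } R_j(\MM^\pi)\le d_j,\quad j=1,\dots,J.
\end{equation}

\begin{definition}[Independent mixture]\label{d2}
Let $\sigma$ be stationary and let $\Y\subseteq\X$ be countable (possibly finite). For $\xi\in\A^\Y$, let $\sigma^\xi$ be the stationary strategy that uses $\xi_y$ at $y\in\Y$ and agrees with $\sigma$ elsewhere. For a family $q=(q_y)_{y\in\Y}$ of probability measures on $\A$, put
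$$\QQ:=\bigotimes_{y\in\Y}q_y,\qquad \MM^{\sigma,q}:=\int\MM^{\sigma^\xi}\,\QQ(d\xi).$$
If $\sigma$ is deterministic outside $\Y$, for instance if $\Y=\X$, then all the strategies $\sigma^\xi$ are deterministic stationary. In that case their mixture under $\QQ$ is called an independent mixture.
\end{definition}

The measure $\MM^{\sigma,q}$ is itself an occupation measure. It belongs to the strategy that follows $\sigma$ outside $\Y$, draws an action from $q_y$ at the first visit to $y\in\Y$, and repeats that action at each return. The reason is that, given the history, the coordinates of $\xi$ at the states where no action has yet been taken are still independent with laws $q_y$.

\section{Preliminaries}\label{s3}

For a measure $\nu$ on $\X\times\A$, write $\nu_\X$ for its first marginal and $\nu p:=\int p(\cdot|x,a)\nu(dx\times da)$. We call $\nu$ a \emph{flow} if
\begin{equation}\label{e2}
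\nu_\X=\eta+\nu p.
\end{equation}
For stationary $\sigma$, put $P_\sigma(\cdot|x):=\int p(\cdot|x,a)\sigma(da|x)$. Then $\MM^\sigma=\big(\sum_{n\ge0}\eta P_\sigma^n\big)\otimes\sigma$. The next statement is standard; see \cite[Section 3]{PZ}.

\begin{proposition}\label{p1}
Every occupation measure is a flow. If a flow $\nu$ has a $\sigma$-finite first marginal, then it can be written as $\nu_\X\otimes\sigma$ with a stationary strategy $\sigma$, and $\MM^\sigma\le\nu$ for every such $\sigma$.
\end{proposition}
\par\noindent\textit{Proof.} The first claim follows by summing over time. For the second, disintegrate $\nu$ and iterate the equation $\nu_\X=\eta+\nu_\X P_\sigma$. \hfill$\Box$

\begin{definition}[Minimality]
An occupation measure $\MM$ is minimal if there is no other occupation measure $\MM'$ with $\MM'\le\MM$.
\end{definition}

A finite occupation measure fails to be minimal only when it contains mass that circulates without loss. Such invariant measures were studied in \cite{DP1}. We need the following simple fact.

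\begin{lemma}\label{l1}
Let $\MM'\le\MM$ be finite occupation measures.
\begin{itemize}
\item[(a)] They have the same terminal law.
\item[(b)] If every strategy reaches $\Delta$ almost surely, then $\MM'=\MM$. Thus in such a model every finite occupation measure is minimal.
\end{itemize}
\end{lemma}

The next lemma takes the place of continuity assumptions on $p$.

\begin{lemma}\label{l2}
Let $\sigma_1,\dots,\sigma_l$ be probability measures on $\A$, and let $f_i^n\to f_i$ weakly in $L^2(\sigma_i)$ as $n\to\infty$, for each $i$. Then, for every bounded measurable $\Psi$ on $\A^l$,
$$\int\Psi(a_1,\dots,a_l)\prod_{i=1}^l f_i^n(a_i)\sigma_i(da_i)\longrightarrow\int\Psi(a_1,\dots,a_l)\prod_{i=1}^l f_i(a_i)\sigma_i(da_i).$$
\end{lemma}

\section{Occupation measures of independent mixtures}\label{s4}

In the main theorem, the model is arbitrary and the occupation measure may be infinite.

\begin{theorem}\label{t1}
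Let $\sigma$ be a stationary strategy and let $\Y\subseteq\X$ be countable. There are probability measures $q_y\ll\sigma(\cdot|y)$, $y\in\Y$, such that
$$\MM^{\sigma,q}\le\MM^\sigma.$$
If $\MM^\sigma$ is minimal, the two measures are equal. If $\MM^\sigma$ is finite, they have the same terminal law.
\end{theorem}

The idea of the proof is as follows. Let $g(y,a)$ be the expected number of visits to $y$, given that $y$ has drawn $a$. The mixture then uses the actions at $y$ in proportion to $g(y,a)q_y(da)$. We therefore need $q_y(da)$ to be proportional to $\sigma(da|y)/g(y,a)$, where $g(y,\cdot)$ depends on the laws at all the other states. We solve this system with discounting, and then let the discount factor tend to one.

\begin{corollary}\label{c1}
Let $\X$ be countable.
\begin{itemize}
\item[(a)] Suppose $\MM^\pi(\{x\}\times\A)<\infty$ for all $x\in\X$. Then $\MM^\pi$ dominates the occupation measure of an independent mixture. This one mixture is at least as good as $\pi$ for every nonnegative cost function.
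\item[(b)] If every strategy reaches $\Delta$ almost surely, then every finite occupation measure is generated by an independent mixture. In particular, in an absorbing model every occupation measure is.
\item[(c)] If $\X$ and $\A$ are finite, then a finite occupation measure is generated by an independent mixture if and only if it is minimal.
\end{itemize}
\end{corollary}
\par\noindent\textit{Proof.} Part (a) follows from Proposition \ref{p1} and Theorem \ref{t1} with $\Y=\X$. It gives the `if' part of (c) and, with Lemma \ref{l1}(b), part (b).

For the rest of (c), let $\MM$ be finite and generated by an independent mixture, for which we may take $\Y=\X$. Suppose $\MM'\le\MM$ is another occupation measure. Then $\nu:=\MM-\MM'\ne0$ satisfies $\nu_\X=\nu p$. For each $x$ in the support $S$ of $\nu_\X$, choose $a_x$ with $\nu(\{(x,a_x)\})>0$. Then $p(S|x,a_x)=1$ and $q_x(\{a_x\})>0$. The process enters $S$ with positive probability, and this event is independent of the draws on $S$. So with positive probability it enters $S$ and stays there forever. This contradicts the finiteness of $\MM$. \hfill$\Box$

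\medskip
Part (b) can be read as a statement about games. Let each state of a countable absorbing model belong to one of several players. Any occupation measure that they can produce, even with memory and correlation, is also produced when they choose pure stationary strategies independently at random.

\begin{example}\label{ex1}\rm
Let $\X=\{1,2\}$ and $\A=\{s,c\}$. Action $s$ leads to $\Delta$. Action $c$ leads to the other state or to $\Delta$, each with probability $1/2$. Let $\sigma$ use both actions with probability $1/2$, and write $t_i:=q_i(\{s\})$.

If the initial state is $1$, the masses of $(1,s)$ and $(2,s)$ under $\MM^\sigma$ are $8/15$ and $2/15$. Under the independent mixture they are $t_1$ and $(1-t_1)t_2/2$. So $(t_1,t_2)=(8/15,4/7)$. If the initial state is $2$, these values are exchanged. If $\eta$ is uniform, the equations are $t_1(3-t_2)=t_2(3-t_1)=4/3$, and
$$t_1=t_2=\frac{9-\sqrt{33}}6.$$
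Thus $q$ differs from $\sigma$, depends on $\eta$, and is not a rational function of the data.

Now let $c$ lead to the other state with probability one, and keep $\eta$ uniform. The equal mixture of the strategies $(c,s)$ and $(s,c)$ has a finite occupation measure. An independent mixture using $c$ at both states has an infinite one. So the inequality in Corollary \ref{c1}(a) cannot always be made an equality, even for mixtures of deterministic stationary strategies.
\end{example}

We next turn to random environments. Let $\X$ be countable. For each $x$, let $S_x$ be a nonempty Borel set of subprobability vectors on $\X$. An \emph{adapted walk} starts from $\eta$ and chooses its transition vector at time $n$ from $S_{X_n}$, possibly at random and depending on the past. Its Green function is the expected number of visits to each state. An \emph{environment} is a random family $\omega_x\in S_x$, $x\in\X$. Its annealed Green function is the average of the Green function of the chain with rows $\omega_x$.

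\begin{corollary}\label{c2}
Suppose every adapted walk has a finite expected lifetime, as for uniformly elliptic walks killed on leaving a finite subset of $\mathbb Z^d$. Then the Green function of every adapted walk is the annealed Green function of an environment with independent, not necessarily identically distributed, coordinates. In particular, the annealed Green functions of such environments form a convex set.
\end{corollary}
\par\noindent\textit{Proof.} Apply Corollary \ref{c1}(b) with $\A=\prod_xS_x$ and $p(\cdot|x,a)=a_x$, and recall that the set of occupation measures is convex \cite[Section 3]{PZ}. \hfill$\Box$

\medskip
Independence also limits how much the outcome can depend on the draw. The following bound uses a resampling argument of the kind found in \cite{OSSS}.

\begin{lemma}\label{l3}
Let $\X$ be countable and let $\MM$ be the occupation measure of an independent mixture. Put $\MM_x:=\MM(\{x\}\times\cdot)$, and suppose these measures are finite. For every measurable $[0,1]$-valued function $F$ of the trajectory,
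$$\operatorname{Var}_\QQ\big(\EE^{\sigma^\xi}[F]\big)\le\sum_{x\in\X}(\MM_x\otimes\MM_x)\{(a,a'):a\ne a'\}.$$
\end{lemma}

General mixtures satisfy no such bound. Take $n$ equally likely initial states and two actions, both leading to $\Delta$, and let $F$ indicate the first action. The equal mixture of the two constant strategies has variance $1/4$, while the right-hand side is $1/(2n)$.

\section{Form of optimal strategies and stopping rules}\label{s5}

For finitely many criteria, the state space need not be countable.

\begin{theorem}\label{t2}
Suppose problem (\ref{e1}) has an optimal strategy with a finite value and a finite occupation measure. Then there are a measurable map $\varphi:\X\to\A$, distinct states $x_1,\dots,x_k$ with $0\le k\le J$, and finitely supported probability measures $q_1,\dots,q_k$ on $\A$ with
$$\sum_{i=1}^k\big(|\operatorname{supp}q_i|-1\big)\le J,$$
for which the following independent mixture is optimal. Draw $\xi_i$ from $q_i$, independently for $i=1,\dots,k$. Then always use $\xi_i$ at $x_i$, and use $\varphi$ at all other states.
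\end{theorem}

Under the hypotheses of \cite[Theorem 2]{PZ}, an optimal strategy exists by \cite[Corollary 1]{PZ}. All its costs are finite, and so those hypotheses make its occupation measure finite. Theorem \ref{t2} therefore applies. It also returns their mixture of $J+1$ strategies: optimize the weights of the finitely many realizations, and take a basic solution of this linear program.

We finish with stopping problems, where a monotone construction is available. Let $(X_n)$ be a Markov chain on the Borel space $\X$, with substochastic kernel $P$ and initial distribution $\eta$. Put $G:=\sum_{n\ge0}P^n$. The chain is called transient if $\eta G$ is $\sigma$-finite. A randomized stopping time $\tau$ is a stopping time of a filtration for which the chain is Markov with kernel $P$. Its stopping distribution is the measure $\PP(\tau<\infty,\ X_\tau\in\cdot)$ on $\X$.

Call the time $n$ \emph{new} if $X_n\in\X\setminus\{X_0,\dots,X_{n-1}\}$, and put
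$$\lambda(\Gamma):=\sum_{n\ge0}\PP(n\mbox{ is new},\ X_n\in\Gamma).$$
Let $U_0,U_1,\dots$ be uniform on $[0,1)$, independent of each other and of the chain. For measurable $q:\X\to[0,1]$, define
$$T_q:=\inf\{n:\ n\mbox{ is new and }U_n<q(X_n)\}.$$
If $\X$ is countable, this amounts to making each state $x$ a trap with probability $q(x)$, independently, and stopping at the first trap.

\begin{theorem}\label{t3}
Suppose $\lambda$ is $\sigma$-finite, which holds if $\X$ is countable or the chain is transient. Let $\tau$ be any randomized stopping time. Then there is a function $q$ such that $T_q$ and $\tau$ have the same stopping distribution. Among these functions there is a least one, up to $\lambda$-null sets. If the chain is transient, any two of them give almost surely the same time $T_q$.
\end{theorem}

\section{Conclusion}\label{s6}

In countable absorbing models, neither repeated randomization nor coordination between states is needed to generate an occupation measure: one independent draw at each state is enough. In Borel models, at most $J$ such draws solve a problem with nonnegative costs and $J$ constraints, under the finiteness assumptions of Theorem \ref{t2}.

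Two questions are left open. We do not know whether $q$ in Theorem \ref{t1} is unique on the visited states when equality holds, even for finite discounted models. We also do not know whether the rule `draw at the first visit and repeat at each return' works on an uncountable set of states in a general model. Theorem \ref{t3} answers both questions for the stopping of transient chains.

\section{Appendix}

\par\noindent\textit{Proof of Lemma \ref{l1}.}
By (\ref{e2}), the finite measure $\nu:=\MM-\MM'$ satisfies $\nu_\X=\nu p$. Comparing total masses gives $\int p(\Delta|x,a)\,d\nu=0$, which is (a).

For (b), suppose $\nu\ne0$ and write $\nu=\nu_\X\otimes\kappa$. Then $\nu_\X P_\kappa^n=\nu_\X$ for all $n$. Hence $\nu_\X$ is concentrated on $S:=\{x:P_\kappa^n(\X|x)=1\mbox{ for all }n\}$. Let $\pi$ generate $\MM$. Since $\MM(S\times\A)>0$, we have $\PP^\pi(X_n\in S)>0$ for some $n$. The strategy that follows $\pi$ until time $n$ and $\kappa$ afterwards avoids $\Delta$ with positive probability, a contradiction. \hfill$\Box$

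\bigskip
\par\noindent\textit{Proof of Lemma \ref{l2}.}
The functions $\prod_if_i^n(a_i)$ are bounded in $L^2(\bigotimes_i\sigma_i)$. The convergence holds when $\Psi$ is a product of square integrable functions of one variable. Such products span a dense subspace. \hfill$\Box$

\bigskip
\par\noindent\textit{Proof of Theorem \ref{t1}.}
It is enough to prove the inequality. The other two claims then follow from the definition of minimality and Lemma \ref{l1}(a), because $\MM^{\sigma,q}$ is an occupation measure.

\underline{Step 1.} We reduce to a countable model. Let $\tau:=\inf\{n\ge0:X_n\in\Y\}$, and let a subscript $x$ indicate the initial state. For $y,z\in\Y$, put
\begin{gather*}
\alpha(z):=\PP^\sigma(\tau<\infty,\ X_\tau=z),\qquad
k(z|y,a):=\int_\X\PP^\sigma_x(\tau<\infty,\ X_\tau=z)\,p(dx|y,a),\\
L(\Gamma|x):=\EE^\sigma_x\Big[\sum_{n<\tau}I\{(X_n,A_{n+1})\in\Gamma\}\Big],\qquad\Gamma\in{\cal B}(\X\times\A).
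\end{gather*}
These objects involve $\sigma$ only outside $\Y$. Consider any stationary strategy that agrees with $\sigma$ outside $\Y$, and let $N$ be the restriction of its occupation measure to $\Y\times\A$. By the strong Markov property, $N$ is its occupation measure in the model with state space $\Y$, kernel $k$ and initial subprobability $\alpha$. The remaining part of its occupation measure is $(\eta+Np)L$, which is affine and increasing in $N$. So it suffices to prove the inequality in the model on $\Y$.

Write $\sigma_y:=\sigma(\cdot|y)$, $k_\sigma(z|y):=\int k(z|y,a)\sigma_y(da)$ and $m:=\sum_{l\ge0}\alpha k_\sigma^l$.

\underline{Step 2.} We reduce to the case $0<m<\infty$. Split $\Y$ into
$$\Y_0:=\{m=0\},\qquad\Y_1:=\{0<m<\infty\},\qquad\Y_\infty:=\{m=\infty\}.$$
We have $\alpha(\Y_0)=0$ and $m(z)\ge m(y)k_\sigma(z|y)$. So $k_\sigma$ has no transitions from $\Y_1\cup\Y_\infty$ to $\Y_0$, and none from $\Y_\infty$ to $\Y_1$. There are only countably many pairs of states. Hence, if $q_y\ll\sigma_y$ for all $y$, these transitions are also absent under $\QQ$-almost every $\xi$.

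Put $q_y:=\sigma_y$ outside $\Y_1$. Both measures in the theorem vanish on $\Y_0\times\A$. For $y\in\Y_\infty$, we have $\MM^\sigma(\{y\}\times\Gamma)=\infty$ unless $\sigma_y(\Gamma)=0$, and in that case $\MM^{\sigma,q}(\{y\}\times\Gamma)=0$. On $\Y_1\times\A$, both measures are those of the model killed on leaving $\Y_1$. We may therefore assume that $\Y=\Y_1$.

\underline{Step 3.} We solve the discounted problem exactly. For a path $\gamma=(y_0,\dots,y_l)$ of length $|\gamma|=l$, put
$$w_\xi(\gamma):=\alpha(y_0)\prod_{i=0}^{l-1}k(y_{i+1}|y_i,\xi_{y_i}).$$
This is a bounded measurable function of at most $l$ coordinates of $\xi$. The weights of the paths of any given length add up to at most one.

Fix $\beta\in(0,1)$ and put $b:=1/(1-\beta)$. Let $n_\xi(y)$ be the sum of $\beta^{|\gamma|}w_\xi(\gamma)$ over all paths ending at $y$. Let $h_\xi(y)$ be the same sum over the paths that visit $y$ only at their end. Then $h_\xi(y)$ does not depend on $\xi_y$. Cutting a path at its first visit to $y$ gives
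\begin{equation}\label{e3}
h_\xi(y)\le n_\xi(y)\le b\,h_\xi(y).
\end{equation}

Let
$${\cal C}:=\prod_{y\in\Y}\Big\{f_y\in L^2(\sigma_y):\ b^{-1}\le f_y\le b,\ \int f_y\,d\sigma_y=1\Big\},$$
with the product of the weak topologies. This set is nonempty, convex and compact. It is metrizable because each $L^2(\sigma_y)$ is separable. For $f\in{\cal C}$, let $\QQ_f:=\bigotimes_yf_y\sigma_y$. Let $\xi^{y,a}$ denote $\xi$ with its coordinate at $y$ replaced by $a$, and define
$$g_f(y,a):=\int n_{\xi^{y,a}}(y)\,\QQ_f(d\xi),\qquad \bar h_f(y):=\int h_\xi(y)\,\QQ_f(d\xi).$$
By (\ref{e3}),
\begin{equation}\label{e4}
\bar h_f(y)\le g_f(y,a)\le b\,\bar h_f(y).
\end{equation}
Since $m(y)>0$, there is a path $(y_0,\dots,y_l)$ to $y$ with distinct states and positive probability under $\alpha$ and $k_\sigma$. The factors in its weight are independent under $\QQ_f$. Therefore
\begin{equation}\label{e5}
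\bar h_f(y)\ge(\beta/b)^l\alpha(y_0)\prod_{i=0}^{l-1}k_\sigma(y_{i+1}|y_i)>0,
\end{equation}
and this bound does not depend on $f$. By (\ref{e4}), the formula
$$(Tf)_y(a):=\frac{1/g_f(y,a)}{\int\big(1/g_f(y,a')\big)\,\sigma_y(da')}$$
defines a map $T:{\cal C}\to{\cal C}$.

We check that $T$ is continuous. For fixed $y$ and $a$,
$$g_f(y,a)=\sum_{l\ge0}\beta^l\sum_{|\gamma|=l,\ y_l=y}\int w_{\xi^{y,a}}(\gamma)\,\QQ_f(d\xi).$$
Each integral is continuous in $f$ by Lemma \ref{l2}. It is at most $b^l$ times its value at $f\equiv1$, and these values are summable over the paths of length $l$. So each inner sum is continuous in $f$. The inner sums are at most one, so $g_f(y,a)$ is continuous in $f$. Now let $f^n\to f$ in ${\cal C}$. By (\ref{e4}), (\ref{e5}) and dominated convergence, $(Tf^n)_y\to(Tf)_y$ pointwise and boundedly, and hence in $L^2(\sigma_y)$.

By the Schauder--Tychonoff theorem, $T$ has a fixed point $f$. Thus there are constants $c(y)$ such that
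\begin{equation}\label{e6}
f_y(a)g_f(y,a)=c(y)\qquad\mbox{for $\sigma_y$-almost all }a.
\end{equation}
Since the coordinates of $\xi$ are independent, it follows that
\begin{equation}\label{e7}
\int n_\xi(y)I\{\xi_y\in\Gamma\}\,\QQ_f(d\xi)=\int_\Gamma g_f(y,a)f_y(a)\sigma_y(da)=c(y)\sigma_y(\Gamma).
\end{equation}
For every $\xi$ we have $n_\xi(z)=\alpha(z)+\beta\sum_yn_\xi(y)k(z|y,\xi_y)$. Integrating this and using (\ref{e7}), we obtain $c=\alpha+\beta ck_\sigma$. Also $\sum_yc(y)\le b$. Iteration now gives
\begin{equation}\label{e8}
c=\sum_{l\ge0}\beta^l\alpha k_\sigma^l\le m.
\end{equation}

\underline{Step 4.} We remove the discounting. Take $\beta_n\uparrow1$. Let $f^n$ be a fixed point for $\beta_n$, and let $\QQ_n$ and $\bar h_n$ be the corresponding objects. Since $0\le\bar h_n\le1$, we may pass to a subsequence along which $\bar h_n(y)$ converges for every $y$. Let $\Y_+$ be the set of states where the limit is positive.

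By (\ref{e4}), (\ref{e6}) and (\ref{e8}), we have $\bar h_n(y)f^n_y\le m(y)<\infty$. So for $y\in\Y_+$ the sequence $(f_y^n)_n$ is bounded in $L^\infty(\sigma_y)$. Along a further subsequence, it converges weakly in $L^2(\sigma_y)$ to a probability density $f_y$, for every $y\in\Y_+$. Put $q_y:=f_y\sigma_y$ on $\Y_+$ and $q_y:=\sigma_y$ elsewhere, and let $\QQ:=\bigotimes_yq_y$.

First consider a path $\gamma=(y_0,\dots,y_l)$ with $y_0,\dots,y_{l-1}\in\Y_+$ and $y_l\notin\Y_+$, allowing $l=0$. Its weight involves only coordinates in $\Y_+$, and it visits $y_l$ only at its end. By Lemma \ref{l2},
$$\int w_\xi(\gamma)\,\QQ(d\xi)=\lim_n\beta_n^l\int w_\xi(\gamma)\,\QQ_n(d\xi)\le\lim_n\bar h_n(y_l)=0.$$
Extending a path cannot increase its weight. So every path that is not contained in $\Y_+$ has weight zero $\QQ$-almost surely.

Now fix $y\in\Y$ and $\Gamma\in{\cal B}(\A)$. In the sums below, $\gamma$ runs over the paths in $\Y_+$ that end at $y$. Lemma \ref{l2}, Fatou's lemma, (\ref{e7}) and (\ref{e8}) give
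\begin{align*}
\MM^{\sigma,q}(\{y\}\times\Gamma)&=\sum_\gamma\int w_\xi(\gamma)I\{\xi_y\in\Gamma\}\,\QQ(d\xi)\\
&\le\liminf_n\sum_\gamma\beta_n^{|\gamma|}\int w_\xi(\gamma)I\{\xi_y\in\Gamma\}\,\QQ_n(d\xi)\\
&\le m(y)\sigma_y(\Gamma)=\MM^\sigma(\{y\}\times\Gamma).
\end{align*}
This proves the theorem. \hfill$\Box$

\bigskip
\par\noindent\textit{Proof of Lemma \ref{l3}.}
We may take $\Y=\X$. Put $Z(\xi):=\EE^{\sigma^\xi}[F]$. Draw $\xi$ from $\QQ$, and let $\gamma$ be a state-action trajectory under $\xi$. Let $\xi'$ have law $\QQ$ and be independent of $(\xi,\gamma)$. Let $\xi''$ agree with $\xi$ at the states visited by $\gamma$, and with $\xi'$ elsewhere. Given $\gamma$, the coordinates of $\xi$ at unvisited states are independent with their original laws. So $(\gamma,\xi'')$ has the same law as $(\gamma,\xi)$.

Generate trajectories $\gamma'$ under $\xi'$ and $\gamma''$ under $\xi''$ from one new source of randomness, so that they agree until their actions first differ. Then $(\xi',\gamma')$ is independent of $(\xi,\gamma)$, and
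$$\operatorname{Var}Z=\EE\big[F(\gamma)F(\gamma'')\big]-\EE\big[F(\gamma)F(\gamma')\big]\le\PP(\gamma''\ne\gamma').$$
If $\gamma''\ne\gamma'$, then some state $x$ is visited by both $\gamma$ and $\gamma'$ and has $\xi_x\ne\xi'_x$. Finally, $\PP(\gamma\mbox{ visits }x,\ \xi_x\in\cdot)\le\MM_x$, and the same holds for $\gamma'$. Summing over $x$ gives the bound. \hfill$\Box$

\bigskip
\par\noindent\textit{Proof of Theorem \ref{t2}.}
Let $\bar\MM$ be the given finite optimal occupation measure, and put $d_0:=R_0(\bar\MM)<\infty$. Let ${\cal H}$ be the convex set of finite flows $\nu$ with $R_j(\nu)\le d_j$ for $j=0,\dots,J$.

\underline{Step 1.} We find an extreme point of ${\cal H}$ that is a minimal occupation measure. Fix a countable algebra generating ${\cal B}(\X)$. By \cite[Theorem 13.11]{Kechris}, there is a Polish topology on $\X\times\A$, with the same Borel sets, in which the following bounded functions are continuous:
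$$I\{x\in B\}-p(B|x,a)\quad(B\mbox{ in the algebra}),\qquad\min\{r_j,n\}\quad(0\le j\le J,\ n\ge1).$$
Then ${\cal H}$ is closed in the corresponding weak topology on finite measures.

Choose increasing compact sets $K_n$ with $\bar\MM(K_n^c)\le2^{-n}$, and put $\psi:=1+\sum_{n\ge1}I_{K_n^c}$. This function is lower semicontinuous and $\bar\MM$-integrable. By Prokhorov's theorem, the sublevel sets of $\nu\mapsto\int\psi\,d\nu$ are compact. So the minimizers of this functional on ${\cal H}$ form a nonempty compact face of ${\cal H}$. By the Krein--Milman theorem, that face contains an extreme point $\MM$ of ${\cal H}$.

Any flow dominated by $\MM$ belongs to ${\cal H}$, and so equals $\MM$ because $\psi\ge1$. Write $\MM=m\otimes\sigma$. By Proposition \ref{p1}, $\MM=\MM^\sigma$ for every version of $\sigma$. This occupation measure is minimal and optimal.

\underline{Step 2.} We bound the number of perturbations of $\sigma$. Put $\mu_n:=(\eta P_\sigma^n)\otimes\sigma$. Let ${\cal U}$ be the linear space of finite signed measures $u$ on $\X\times\A$ such that $u_\X=0$ and $|u|\le C(\mu_0+\dots+\mu_n)$ for some $C$ and $n$. For such $u$, put
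$$D(u):=u+\Big(\sum_{l\ge0}(up)P_\sigma^l\Big)\otimes\sigma.$$
Then $|D(u)|\le C(n+1)\MM$ and $D(u)_\X=D(u)p$. The linear map $D$ is injective, since $u=D(u)-D(u)_\X\otimes\sigma$.

Suppose $\dim{\cal U}>J$. Then there is $u\ne0$ with $R_j(D(u))=0$ for $j=1,\dots,J$. For small $t>0$, the measures $\MM\pm tD(u)$ are finite flows satisfying the $J$ constraints. Each dominates a feasible occupation measure by Proposition \ref{p1}, so each has $R_0\ge d_0$. Their average has $R_0=d_0$. Hence both lie in ${\cal H}$, which contradicts the extremality of $\MM$. Thus $\dim{\cal U}\le J$.

\underline{Step 3.} Identify $\A$ with a Borel subset of $[0,1]$, and put $\bar a(x):=\int a\,\sigma(da|x)$. Let $S$ be the Borel set of states where $\sigma(\cdot|x)$ has positive variance. If $B\subseteq S$ is Borel and $m(B)>0$, then $I\{x\in B\}(a-\bar a(x))\mu_n(dx\times da)$ is a nonzero element of ${\cal U}$ for some $n$. Disjoint sets give linearly independent elements. So $S$ does not contain $J+1$ disjoint sets of positive measure, and the restriction of $m$ to $S$ is concentrated on atoms $x_1,\dots,x_k$ with $k\le J$.

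For each bounded measurable $v$ on $\A$ with $\int v(a)\sigma(da|x_i)=0$, the measure $\delta_{x_i}(dx)v(a)\sigma(da|x_i)$ belongs to ${\cal U}$. Hence each $\sigma(\cdot|x_i)$ has finite support, and $\sum_i(|\operatorname{supp}\sigma(\cdot|x_i)|-1)\le J$.

Put $\varphi:=\bar a$ outside $S$, and let $\varphi$ equal a fixed action on $S$. Let $\Y:=\{x_1,\dots,x_k\}$. After changing $\sigma$ on the $m$-null set $S\setminus\Y$, we have $\sigma(\cdot|x)=\delta_{\varphi(x)}$ outside $\Y$. Theorem \ref{t1} gives $q_i\ll\sigma(\cdot|x_i)$ with $\MM^{\sigma,q}=\MM$. This is the required independent mixture. \hfill$\Box$

\bigskip
\par\noindent\textit{Proof of Theorem \ref{t3}.}
We have $\lambda(\{x\})\le1$ and $\lambda\le\eta G$, which gives the two sufficient conditions for $\sigma$-finiteness.

Let $\nu$ be the stopping distribution of $\tau$, and $\nu_q$ that of $T_q$. A $\lambda$-null set is almost surely never visited. So $\nu=\rho\lambda$ for a finite density $\rho$, and only the $\lambda$-equivalence class of $q$ matters. Let $h_q$ be the density with respect to $\lambda$ of
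$$\sum_{n\ge0}\PP(n\mbox{ is new},\ T_q\ge n,\ X_n\in\cdot).$$
Then $\nu_q=qh_q\lambda$, and $h_q$ is nonincreasing in $q$. Define
$$\Theta(q):=\min\{1,\rho/h_q\}\ \mbox{ on }\{\rho>0\},\qquad\Theta(q):=0\ \mbox{ on }\{\rho=0\},$$
where a positive number divided by zero is $\infty$. The map $\Theta$ is nondecreasing on the complete lattice of $\lambda$-classes of $[0,1]$-valued measurable functions. By the Knaster--Tarski theorem, it has a least fixed point $q$, and $q\le q'$ whenever $\Theta(q')\le q'$.

Fix a Borel version of $q$, and put $C:=\{q=1\}$. Since $qh_q=\min\{h_q,\rho\}$, we have $\nu_q\le\nu$, with equality outside $C$. Let $u(x)$ be the probability of ever being in $C$ when starting from $x$, with $u(\Delta):=0$. Then $u(X_n)$ is a nonnegative supermartingale, so $\int u\,d\nu\le\int u\,d\eta$. The first entrance to $C$ is a new time, so $T_q$ is no later than that entrance. The strong Markov property therefore gives $\int u\,d\nu_q=\int u\,d\eta$. Since $u=1$ on $C$,
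$$0\le(\nu-\nu_q)(C)=\int u\,d(\nu-\nu_q)\le0.$$
Thus $\nu_q=\nu$. Any other solution $q'$ satisfies $q'h_{q'}=\rho$. Hence $\Theta(q')\le q'$, and so $q\le q'$.

Finally, suppose the chain is transient, and let $q'$ be another solution. Then $T_{q'}\le T_q$ almost surely. For $T$ equal to either of these times, the strong Markov property gives
$$\eta G=\EE\Big[\sum_{n<T}I\{X_n\in\cdot\}\Big]+\nu G\quad\mbox{on }\X.$$
Since $\eta G$ is $\sigma$-finite, the first term on the right is the same for both times. On the event $\{T_{q'}<T_q\}$, the visit at time $T_{q'}$ is counted for $T_q$ only. So this event has probability zero. \hfill$\Box$

\end{document}
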